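# How Rare Contexts Hide Causal Links: Sharp Sample-Complexity Bounds for Physical Changes via Minrank and Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal link can vanish in a context because its mechanism changed, or because the context occupies a region of the state-space where the link cannot be seen. Rabel, Günther, Runge and Gerhardus formalized this distinction and left its finite-sample theory open. We determine, for additive Gaussian noise, how many pooled samples are needed to decide whether a given set of strong links is physically absent in a context of probability $p$. For smooth mechanisms the answer is $p^{-1-2/\mu}$, where $\mu$ is a real minrank of the disputed links. For $L$-Lipschitz mechanisms it is $p^{-1-2/\kappa_L+o(1)}$. As $L$ grows, $\kappa_L$ decreases to a coding rate $\beta$, which is the broadcast rate of index coding when each target loses one link. The lower bound comes from contexts concentrated near Cantor sets. Passing from smooth to Lipschitz mechanisms can nearly square the sample size, and can do no more. For five links arranged in a pentagon, $\kappa_L$ tends to $5/2$ without reaching it, so the minimax exponent itself depends on the Lipschitz constant.

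## 1 Introduction

Causal mechanisms often appear to change during extreme events. Rabel et al. [1] point out that this need not be a *physical* change. An extreme event confines the system to a small part of its state-space, and there a link may vanish only *descriptively*. They give rules for telling the two apart from the distribution. They also sketch a statistical test, and leave the finite-sample analysis open [1, Rmk. 3.5, §6.3, §B.3, §E.3].

We ask how good any such test can be. A context that occurs with probability $p$ cannot be arbitrarily narrow, so its ability to hide links is limited. The limit depends on how the links are arranged.

**Example 1.1.** *Five links on a pentagon:* Let $X_1,\dots,X_5$ be independent and uniform on $[0,1]$. Let $Y_j$ be a noisy function of $X_{j-1},X_j,X_{j+1}$, with indices modulo 5. Suppose that in a rare context all five links $X_j\to Y_j$ seem to be gone.

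One explanation is that the context keeps each of $X_1+X_2$, $X_3+X_4$ and $X_5$ within $\varepsilon$ of its mean. Each $X_j$ is then an affine function of its neighbors up to $\varepsilon$, so its effect can be attributed to them. This context has probability $p\asymp\varepsilon^3$, and exposing the links takes about $1/(p\varepsilon^2)\asymp p^{-5/3}$ pooled samples.

There is a more frequent context that does the same. Consider the points whose $t$-th base-5 digit in coordinate $j$ is $2z_j^t+z_{j+1}^t$, for arbitrary bits $z_j^t$. On this Cantor set each coordinate is a Lipschitz function of its two neighbors. Its $\varepsilon$-neighborhood has probability of order $\varepsilon^{5-\log_5 32}\approx\varepsilon^{2.85}$.

The example shows three things:

(a) Links can hide even though no mechanism has a flat region.

(b) Hiding several links at once requires a rarer context than hiding one, for which $p\asymp\varepsilon$ suffices.

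(c) The answer depends on the regularity of the mechanisms.

Table 1 summarizes the resulting sample sizes.

| Disputed links | Affine or smooth mechanisms | $L$-Lipschitz mechanisms |
|---|---|---|
| One link | $p^{-3}$ | $p^{-3}$ |
| Pentagon | $p^{-5/3}$ | exponent in $(5/3,\,9/5)$, tending to $9/5$ |
| Kneser patterns | at most $p^{-1-\delta}$ | at least $p^{-2+\delta}$ |
| Any pattern | $p^{-1-2/\mu}$ | exponent tending to $1+2/\beta$ |

*Table 1: Pooled sample sizes as $p\to0$, for a large slope bound $L$. Limits of exponents are for $L\to\infty$.*

**Contributions.**

- We give matching lower and upper bounds for detecting a physical change, for every pattern of disputed source-to-target links (Theorem 4.1).
- We show that the Lipschitz exponent can take infinitely many values as $L$ varies (Theorem 4.3).
- We determine the largest possible gap between smooth and Lipschitz mechanisms (Corollary 4.4).

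## 2 Related Literature

Descriptive and physical graphs were introduced by Günther et al. [2] and studied in [1] at the level of distributions. Later work treats unobserved contexts [3], and selection bias and reweighting under endogenous contexts [4]. Without regularity assumptions, conditional independence tests and conditional two-sample tests have no power [5, 6]. We know of no earlier minimax bounds for the question of [1]. The closest statistical result is from truncated regression, where one uses that selecting with probability $p$ leaves variance at least of order $p^2$ [7]. Our one-link rate $p^{-3}$ is essentially this fact. The new phenomena concern several links.

Minrank is due to Haemers [8]. It was connected to index coding in [9], and the broadcast rate is from [10]. The pentagon code and its entropy bound are known [11, 12]. We quote the minrank bound for Kneser graphs from Haviv [13]. Self-similar sets built from codes appear in [14], and Lipschitz decoding of self-similar sources in [15]. Our contribution is to show that these coding parameters are the exponents of a causal testing problem, and that regularity decides which one applies.

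We use several standard techniques: Le Cam's two-point method, linear tests between convex hypotheses [16], small-ball arguments [17], McShane's extension formula [18] and quantitative differentiation [19].

## 3 Models and Graphical Objects

### 3.1 Structural Causal Models

There are **sources** $X=(X_1,\dots,X_n)\in[0,1]^n$, a finite **context** variable $R$ with a distinguished value $r$, and **targets**
$$Y_j:=f_j^{R}(X)+\eta_j,\qquad j=1,\dots,m.$$
The noises $\eta_j$ are independent standard normal and independent of $(X,R)$. The causal structure among $X$ and $R$ is arbitrary, so the context may be exogenous or endogenous.

The law of $(X,R)$ is the **design**. Fix $\Delta\ge1$. A design is **$p$-admissible** if $P(R=r)\ge p$ and the pooled law of $X$ has density at most $\Delta$.

**Definition 3.1.** A **pattern** assigns to each target a parent-set $P_j\subset\{1,\dots,n\}$ and a non-empty set $D_j\subset P_j$ of **disputed** parents. We write $S_j=P_j\setminus D_j$.

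A function has *$i$-slopes in $[a,b]$* if $at\le f(x+te_i)-f(x)\le bt$ for all $t\ge0$, wherever both values are defined.

**Definition 3.2.** *Mechanism classes:* Let $L\ge1$ and $A\subset\{1,\dots,n\}$.

(a) $\mathrm{Lip}_L(A)$ consists of the functions $f:[0,1]^n\to\mathbb R$ that depend only on $x_A$, have $i$-slopes in $[1,L]$ for $i\in A$, and satisfy $|f(0)|\le nL$.

(b) $\mathrm{Sm}_L(A)$ consists of its $C^2$ members with all second partial derivatives bounded by $L$.

(c) $\mathrm{Aff}_L(A)$ consists of its affine members.

These classes are convex, and their members are bounded by $2nL$. Let $\mathcal M$ denote one of them.

**Definition 3.3.** Under the hypothesis $H^+$, we have $f_j^s\in\mathcal M(P_j)$ for all $j$ and all contexts $s$. Under $H^-$ the same holds for $s\ne r$, but $f_j^r\in\mathcal M(S_j)$ for all $j$.

The **sample complexity** $N(p)$ is the least $N$ such that, for every $p$-admissible design, some test on $N$ i.i.d. samples of $(X,R,Y)$ errs with probability at most $1/4$ under every model in $H^+$ and $H^-$. This test may depend on the design. We write $\bar N(p)\ge N(p)$ when one test must serve all $p$-admissible designs.

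In [1], the physical graph $G^{\rm phys}_{R=r}$ contains $X_i\to Y_j$ if $f_j^r$ is non-constant in $x_i$ on the pooled support. The descriptive graph $G^{\rm descr}_{R=r}$ uses the support given $R=r$. Here both supports have positive volume. So in both graphs the source-parents of $Y_j$ are $P_j$ under $H^+$ and $S_j$ under $H^-$. The difficulty is purely one of sample size.

### 3.2 Two Parameters of a Pattern

**Definition 3.4.**

(a) A real $m\times n$ matrix $A$ **fits** the pattern if $A_{ji}>0$ for $i\in D_j$ and $A_{ji}=0$ for $i\notin P_j$. The **minrank** $\mu$ is the least rank of a fitting matrix.

(b) A set $C\subset\{0,\dots,q-1\}^n$ is a **code** if, for all $j$ and all $c,c'\in C$,
$$c_{S_j}=c'_{S_j}\ \text{ and }\ c_{D_j}\le c'_{D_j}\text{ coordinatewise}\quad\Longrightarrow\quad c_{D_j}=c'_{D_j}.$$
The **rate** is $\beta=\inf\,(n-\log_q|C|)$, taken over all $q\ge2$ and all non-empty codes.

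A disputed coordinate of a codeword is determined by the other coordinates, so $\beta\ge1$.

**Remark 3.5.** Suppose each $D_j$ is a singleton. Read target $j$ as a receiver who knows the messages $S_j$ and wants the message $D_j$. Then $\mu$ is the usual real minrank, and codes are the independent sets of the confusion graph. Their maximal size $\alpha_q$ is monotone and supermultiplicative in $q$. The chromatic number of that graph is within a factor $O(n\log q)$ of $q^n/\alpha_q$ [10, §2]. Hence $\beta$ is the broadcast rate of [10]. Our proofs use only Definition 3.4.

## 4 Sample Complexity of Physical Changes

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the pattern, $L$ and $\Delta$, and on a code once one is chosen. They never depend on $p$ or $\varepsilon$. Asymptotics in $p$ are for $p\to0$.

**Formalizing the Result:**

**Theorem 4.1.** *Fix any pattern.*

*(a) For $\mathrm{Aff}_L$ and $\mathrm{Sm}_L$ we have $N(p)\lesssim p^{-1-2/\mu}$. For all sufficiently large $L$,*
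$$N(p)\asymp p^{-1-2/\mu}.$$

*(b) For $\mathrm{Lip}_L$ we have $N(p)\lesssim p^{-1-2/\beta}$, and there is $\kappa_L\in[\beta,n]$ with*
$$N(p)=p^{-1-2/\kappa_L+o(1)}.$$
*The number $\kappa_L$ is non-increasing in $L$ and tends to $\beta$ as $L\to\infty$.*

*(c) The same statements hold for $\bar N(p)$ in each of these cases: for $\mathrm{Aff}_L$; for $\mathrm{Sm}_L$ if all $|P_j|\le4$; and for $\mathrm{Lip}_L$ if all $|P_j|\le3$.*

**Remark 4.2.** The lower bounds hold for choosing between two fully specified models. In these models the sources are independent and uniform, $R$ is binary, and both contexts have full support. In the $H^+$ model no target mechanism depends on $R$. So neither positivity nor exact knowledge of the mechanisms in the other context improves the exponents. In particular the bounds apply to every implementation of the transfer test of [1, §E.3].

**Theorem 4.3.** *For the pentagon pattern $D_j=\{j\}$, $S_j=\{j-1,j+1\}$, we have $\mu=3$ and $\beta=5/2$. For every $L\ge161$,*
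$$\frac52<\kappa_L\le 5-\frac{5}{\log_2\!\big(4+\frac{160}{L-1}\big)}<3 .$$
*Thus $\kappa_L=5/2+O(1/L)$, and the limit is never attained.*

By Theorem 4.1(c), the pentagon exponents are the same for known and unknown designs.

**Corollary 4.4.** *The range of exponents:*

*(a) If every disputed source is a parent of every target, then $N(p)\asymp p^{-3}$ in all three classes, for $L\ge3$.*

*(b) For every other pattern, $p^{-1}\lesssim N(p)\lesssim p^{-2}$ in all three classes.*

*(c) For every $\delta>0$ there are a pattern and an $L$ with $N(p)\lesssim p^{-1-\delta}$ for $\mathrm{Sm}_L$, but $N(p)\gtrsim p^{-2+\delta}$ for $\mathrm{Lip}_L$.*

**The Proof-Idea:** A hard context lives where mechanisms with and without the disputed links agree up to $\varepsilon$. So the problem is to find the largest volume of such an agreement set (§5.1).

For smooth mechanisms, the Jacobian of the difference fits the pattern. The set is therefore thin in at least $\mu$ directions (§5.2).

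For Lipschitz mechanisms, the set meets every lattice of spacing about $\varepsilon$ in a code. Conversely, the words of any code can serve as the digits of a Cantor set. Using a base slightly larger than the alphabet opens gaps, and these make the decoding maps Lipschitz (§5.3).

The gaps cost some dimension. For the pentagon a loss is unavoidable, because a set without it would have to meet regions where the mechanisms are almost affine (§6.1).

## 5 Proof of the Sample-Complexity Bounds

### 5.1 From Tests to Volumes

From now on $f=(f_j)$ and $g=(g_j)$ denote tuples with $f_j\in\mathcal M(P_j)$ and $g_j\in\mathcal M(S_j)$.

**Definition 5.1.** Let $\mathcal H$ be the set of maps $h=f-g+a$ with $a\in\mathbb R^m$. Put
$$W(h,\varepsilon)=\{x\in[0,1]^n:\|h(x)\|_\infty\le\varepsilon\},\qquad w(\varepsilon)=\sup_{h\in\mathcal H}\operatorname{vol}W(h,\varepsilon).$$

Say that $h$ has **type $\Lambda$** if each $h_j$ depends only on $x_{P_j}$, has $i$-slopes in $[1,\Lambda]$ for $i\in D_j$, and has $i$-slopes in $[-\Lambda,\Lambda]$ for $i\in S_j$.

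Every $h\in\mathcal H$ has type $L$. Conversely, a map $h$ of type $\Lambda$ belongs to $\mathcal H$ for $\mathrm{Lip}_L$ whenever $L\ge2\Lambda+1$. To see this, take
$$g_j=(\Lambda+1)\sum_{i\in S_j}x_i,\qquad f_j=g_j+h_j-h_j(0).\tag{1}$$
If $h$ is affine, the same choice works for $\mathrm{Aff}_L$.

**Lemma 5.2.** *Volumes determine sample sizes: Let $0<\varepsilon\le1$.*

*(a) If $w(\varepsilon)>2p$, then $N(p)\gtrsim1/(p\varepsilon^2)$.*

*(b) If $w(\varepsilon)\le p/(2\Delta)$, then $N(p)\lesssim1/(p\varepsilon^2)$.*

*Proof.* (a) Choose $h$ such that $W=W(h,\varepsilon)$ has volume at least $2p$. Since $W$ is non-empty, $|h_j(0)|\le nL+1\le2nL$. We can therefore shift $f_j$ and $g_j$ so that $f_j(0)=-g_j(0)=h_j(0)/2$, and then $h=f-g$.

Let $Q=(1-\varepsilon^2)\mathrm{Unif}(W)+\varepsilon^2\mathrm{Unif}([0,1]^n)$. Take $X$ uniform and $R$ binary, with
$$P(R=r\mid X=x)=p\,\frac{dQ}{dx}(x)\in(0,\tfrac12].$$
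Then $P(R=r)=p$, and $X$ has law $Q$ given $R=r$.

The first model uses $f$ in both contexts. The second uses $g$ in context $r$ and $f$ in the other. As $|h_j|\le4nL$ everywhere, their Kullback–Leibler divergence per sample is
$$\mathrm{KL}=\tfrac p2\,E_Q\|h\|_2^2\le\tfrac p2\,m\varepsilon^2(1+16n^2L^2).$$
A test with both errors at most $1/4$ needs total variation at least $1/2$ between the $N$-sample laws. Pinsker's inequality then gives $N\cdot\mathrm{KL}\ge1/2$.

(b) Fix an admissible design. Let $p'=P(R=r)$, and let $Q$ be the law of $X$ given $R=r$. Its density is at most $\Delta/p$, so $Q(W(h,\varepsilon))\le1/2$ for all $h\in\mathcal H$. Hence every $f-g$ has norm at least $\varepsilon/\sqrt2$ in $L^2(Q;\mathbb R^m)$.

These differences form a convex set. Normalize the element of least norm in its closure to a unit vector $u$. Then
$$\inf_f\langle u,f\rangle_Q-\sup_g\langle u,g\rangle_Q\ge\varepsilon/\sqrt2 .$$
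Given samples $(X^t,R^t,Y^t)$, the statistic
$$\frac1{Np'}\sum_{t:\,R^t=r}u(X^t)\cdot Y^t$$
has mean $\langle u,f^r\rangle_Q$ and variance at most $(4mn^2L^2+1)/(Np)$. Threshold it at the midpoint of the gap. By Chebyshev's inequality, both errors are at most $1/4$ once $Np\varepsilon^2\ge160\,mn^2L^2$. ∎

### 5.2 Smooth Mechanisms

Let $\mathcal A_L$ be the set of matrices with entries in $[1,L]$ at disputed positions, in $[-L,L]$ at the other parent positions, and zero elsewhere. This set is compact, and all its members have rank at least $\mu$.

**Lemma 5.3.** *For $\mathrm{Aff}_L$ and $\mathrm{Sm}_L$ we have $w(\varepsilon)\lesssim\varepsilon^\mu$. If $L$ is large enough, then also $w(\varepsilon)\gtrsim\varepsilon^\mu$ for $\varepsilon\le1$.*

*Proof.* By compactness there is $c_0>0$ such that each $A\in\mathcal A_L$ has a $\mu\times\mu$ submatrix with least singular value at least $2c_0$.

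The Jacobian of any $h\in\mathcal H$ lies in $\mathcal A_L$ at every point, and the second derivatives of $h$ are bounded by $2L$. Split $[0,1]^n$ into a bounded number of cubes on each of which the Jacobian varies by at most $c_0$ in operator norm.

In one such cube, choose a submatrix as above at the center, and let $I$ be its set of columns. If $x,x'$ in the cube differ only in the coordinates $I$, integrating along the segment gives
$$\|h(x)-h(x')\|_2\ge c_0\|x-x'\|_2 .$$
So each $I$-slice of $W(h,\varepsilon)$ in this cube has diameter $\lesssim\varepsilon$. Fubini's theorem gives the upper bound.

For the lower bound, scale a fitting matrix $A$ of rank $\mu$ so that its disputed entries are at least 1. Let $\Lambda=\max|A_{ji}|$ and $L\ge2\Lambda+1$. With $z$ the center of $[0,1]^n$, the map $h(x)=A(x-z)$ lies in $\mathcal H$ by (1). For a small constant $c_1$, the set $W(h,\varepsilon)$ contains all points $z+v+v'$ with $v\in\ker A$, $\|v\|_2\le1/4$, $v'\perp\ker A$ and $\|v'\|_2\le c_1\varepsilon$. These have volume $\gtrsim\varepsilon^\mu$. ∎

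### 5.3 Lipschitz Mechanisms

In this subsection $\mathcal M=\mathrm{Lip}_L$.

**Lemma 5.4.** *Agreement sets yield codes: For all $\varepsilon>0$, $w(\varepsilon)\le(6\varepsilon)^\beta$.*

*Proof.* We may assume $\varepsilon\le1/6$. Then $q=\lfloor1/(3\varepsilon)\rfloor$ satisfies $q\ge2$ and $q\ge1/(6\varepsilon)$. For measurable $W\subset W(h,\varepsilon)$ and $u\in[0,1)^n$, put
$$C_u=\{c\in\{0,\dots,q-1\}^n:(c+u)/q\in W\}.$$
This is a code. Indeed, at two points violating Definition 3.4(b) for target $j$, the values of $h_j$ would differ by at least $1/q>2\varepsilon$. Averaging over uniform $u$ gives
$$q^n\operatorname{vol}W=E_u|C_u|.\tag{2}$$
Since $|C_u|\le q^{n-\beta}$, we get $\operatorname{vol}W\le q^{-\beta}\le(6\varepsilon)^\beta$. ∎

The converse is the main construction.

**Lemma 5.5.** *Codes yield agreement sets: Let $C\subset\{0,\dots,q-1\}^n$ be a non-empty code, $q\ge2$, and let $0<\gamma\le1$. If $L\ge2nq^2/\gamma+1$, then for $\varepsilon\le1$*
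$$w(\varepsilon)\gtrsim\varepsilon^{\,n-\log_{q+\gamma}|C|}.$$

*Proof.* Put $b=q+\gamma$, $\tau=(q-1)/(b-1)$ and $\Lambda=nq^2/\gamma$. Note that $1-\tau\ge\gamma/q$. Define the compact set
$$K=\Big\{\sum_{t\ge1}b^{-t}c^t: c^t\in C\Big\}\subset[0,\tau]^n .$$
The digits after position $t$ contribute a vector in $[0,\tau b^{-t}]^n$. Define also
$$\sigma_j(v)=\sum_{i\in D_j}\max(v_i,\Lambda v_i)+\Lambda\sum_{i\in S_j}|v_i|,\qquad h_j(x)=\min_{y\in K}\sigma_j(x-y).$$
Slope bounds are preserved under minima, so $h$ has type $\Lambda$. By (1), $h\in\mathcal H$.

We claim that $h$ vanishes on $K$. As $\sigma_j(0)=0$, it suffices to show $\sigma_j(x-y)\ge0$ for all $x,y\in K$. This is clear if all digits of $x$ and $y$ agree on $P_j$.

Otherwise, let $t$ be the first position where their digits $c,c'$ differ on $P_j$, and put $v=b^t(x-y)$. For $i\in P_j$ we have $|v_i-(c_i-c_i')|\le\tau$. So every summand of $\sigma_j(v)$ is at least $-q$. There are two cases.

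- If $c_i\ne c_i'$ for some $i\in S_j$, then $|v_i|\ge1-\tau$.
- If $c_{S_j}=c'_{S_j}$, the code property gives $i\in D_j$ with $c_i>c_i'$. Then $v_i\ge1-\tau$.

In both cases one summand is at least $\Lambda(1-\tau)\ge nq$. Hence $\sigma_j(v)\ge0$, and the claim follows by homogeneity.

Now consider the $|C|^t$ cubes $\sum_{s\le t}b^{-s}c^s+[0,\tau b^{-t}]^n$. Each lies in the corresponding cube for $t-1$. Distinct cubes with the same first $t-1$ digits are disjoint, because $\tau<1$. So all $|C|^t$ cubes are disjoint and lie in $[0,1]^n$.

Each of them contains a point of $K$, and therefore lies in $W(h,n\Lambda b^{-t})$. Thus
$$w(n\Lambda b^{-t})\ge\tau^n\,(b^{-t})^{\,n-\log_b|C|}.$$
Monotonicity of $w$ extends the bound to all $\varepsilon\le1$. ∎

It remains to show that an exponent exists for each fixed $L$. A *level-$k$ cube* is a closed dyadic cube of side $2^{-k}$. The set $\mathcal H$ is **closed under zooming**: if $h\in\mathcal H$ and $z+\rho[0,1]^n\subset[0,1]^n$, then $x\mapsto h(z+\rho x)/\rho$ lies in $\mathcal H$. This holds because slopes are unchanged and constants can be absorbed into $a$.

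Let $\nu(k)$ be the maximum over $h\in\mathcal H$ of the number of level-$k$ cubes meeting $W(h,2^{-k})$. Any such cube lies in $W(h,(1+nL)2^{-k})$. Hence
$$w(2^{-k})\le2^{-nk}\nu(k)\le w\big((1+nL)2^{-k}\big).\tag{3}$$

**Lemma 5.6.** *There is $\kappa_L\le n$ with $w(\varepsilon)=\varepsilon^{\kappa_L+o(1)}$ as $\varepsilon\to0$. Moreover $w(\varepsilon)\gtrsim\varepsilon^{\kappa_L}$ for $\varepsilon\le1$.*

*Proof.* A level-$(k+l)$ cube meeting $W(h,2^{-k-l})$ lies in a level-$k$ cube meeting $W(h,2^{-k})$. By zooming, each of the latter contains at most $\nu(l)$ of the former. So $1\le\nu(k+l)\le\nu(k)\nu(l)$.

By Fekete's lemma, $k^{-1}\log_2\nu(k)$ converges to its infimum, which we call $n-\kappa_L$. Both claims now follow from (3). ∎

### 5.4 Unknown Designs

We first describe agreement sets through graphs of functions. Let $h$ have type $L$, and fix one $i\in D_j$ for each $j$. Extend $h_j$ continuously to $x_i\in\mathbb R$, with $i$-slope 1 outside $[0,1]$. Then $h_j$ has a unique zero $x_i=\varphi_j(x_{P_j\setminus\{i\}})$ in this variable, and
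$$|x_i-\varphi_j|\le|h_j(x)|\le L\,|x_i-\varphi_j|.\tag{4}$$
Changing another coordinate by $t$ changes $h_j$ by at most $L|t|$. By the left inequality, all slopes of $\varphi_j$ therefore lie in $[-L,L]$.

We use the Kolmogorov–Tikhomirov bound [20, Thm. 2.7.1]: a family of functions on $[0,1]^d$ whose derivatives of order less than $k$ are uniformly bounded and uniformly Lipschitz has an $\varepsilon$-net in the supremum norm of size $\exp(O(\varepsilon^{-d/k}))$. The net can be taken inside the family.

**Lemma 5.7.** *In the cases of Theorem 4.1(c), if $\varepsilon\le1$ and $w(2L\varepsilon)\le p/(2\Delta)$, then $\bar N(p)\lesssim1/(p\varepsilon^2)$.*

*Proof.* We first find $\mathcal H'\subset\mathcal H$ with $\log|\mathcal H'|\lesssim\varepsilon^{-2}$ such that every $W(f-g,\varepsilon)$ lies in $W(h',2L\varepsilon)$ for some $h'\in\mathcal H'$.

For $\mathrm{Aff}_L$, and for $\mathrm{Sm}_L$ with $|P_j|\le4$, take an $\varepsilon$-net of the differences $f-g$. For $\mathrm{Lip}_L$ with $|P_j|\le3$, take an $\varepsilon$-net of the tuples $(\varphi_j)$ belonging to these differences, and apply (4). The $\varphi_j$ are uniformly bounded Lipschitz functions of at most two variables, so this net is small enough.

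Fix $h'\in\mathcal H'$. Each sample has $R=r$ and $X\notin W(h',2L\varepsilon)$ with probability at least $p/2$. By Chernoff's bound, at least $Np/4$ samples do so, except with probability $e^{-Np/16}$. If $Np\varepsilon^2$ exceeds a suitable constant, this holds for all $h'$ at once with probability at least $7/8$. On that event,
$$\sum_{t:\,R^t=r}\|f(X^t)-g(X^t)\|_2^2\ge Np\varepsilon^2/4\qquad\text{for all }f,g.$$

Condition on all $(X^t,R^t)$. The responses in context $r$ are Gaussian with identity covariance. Their possible means under $H^+$ and $H^-$ form two convex sets at distance at least $\varepsilon\sqrt{Np}/2$. Decide by the separating hyperplane midway between their closures. The conditional error is at most $\Phi(-\varepsilon\sqrt{Np}/4)\le1/8$, where $\Phi$ is the standard normal distribution function. This test does not use the design. ∎

### 5.5 The Sample Complexity

*Proof of Theorem 4.1.* Apply Lemma 5.2 with $\varepsilon$ a suitable constant multiple of $p^{1/\kappa}$. A bound $w(\varepsilon)\gtrsim\varepsilon^\kappa$ then gives $N(p)\gtrsim p^{-1-2/\kappa}$. Likewise $w(\varepsilon)\lesssim\varepsilon^\kappa$ gives $N(p)\lesssim p^{-1-2/\kappa}$.

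Part (a) follows from Lemma 5.3.

For (b), Lemmas 5.4 and 5.6 give the two estimates of $N(p)$ and show $\kappa_L\ge\beta$. The classes grow with $L$, so $\kappa_L$ is non-increasing. Lemma 5.5 gives $\lim_L\kappa_L\le n-\log_{q+\gamma}|C|$ for every non-empty code and every $\gamma\in(0,1]$. Let $\gamma\to0$ and take the infimum over codes.

Part (c) follows from $\bar N\ge N$, with Lemma 5.7 in place of Lemma 5.2(b). ∎

## 6 Examples and Extreme Cases

### 6.1 Example from the Introduction

The first lemma is the known entropy bound for the pentagon [11, 12], with one projection kept explicit.

**Lemma 6.1.** *Let $C$ be a pentagon code over $q$ symbols, and let $\pi_jC$ be its projection to the coordinates $j-1,j+1$. Then $|C|^2\le q^3|\pi_jC|$.*

*Proof.* By symmetry take $j=2$, and assume $C\neq\emptyset$. Write $e(\cdot)$ for the entropy of the listed coordinates of a uniform codeword. Each coordinate is determined by its two neighbors. So
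$$\log|C|=e(1234)=e(235)\le e(23)+\log q .$$
By submodularity,
$$e(1234)+e(23)\le e(123)+e(234)=e(13)+e(24)\le\log|\pi_2C|+2\log q .$$
Combining the two displays gives the claim. ∎

The second lemma is a standard form of quantitative differentiation (cf. [19]). We include a proof.

**Lemma 6.2.** *For all $L$ and $\theta>0$ there is $k_0$ with the following property. Let $\varphi_1,\dots,\varphi_5:[0,1]^2\to\mathbb R$ have slopes in $[-L,L]$. Then there are $k\le k_0$ and a union $B$ of level-$k$ squares, of area at most $\theta$, such that on every other level-$k$ square each $\varphi_j$ is within $\theta2^{-k}$ of an affine function with slopes in $[-L,L]$.*

*Proof.* Let $E_k$ denote averaging over level-$k$ squares. We claim there is an integer $T$ such that every $\varphi$ with slopes in $[-L,L]$ and $\|(E_T-E_0)\nabla\varphi\|_{L^2}^2\le1/T$ is within $\theta$ of such an affine function.

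Otherwise take a counterexample for each $T$, normalized to vanish at the origin. A subsequence converges uniformly to some $\varphi$. The average of a gradient over a square is a boundary integral, so it passes to the limit. Since $E_k-E_0=E_k(E_T-E_0)$ for $T\ge k$, we get $E_k\nabla\varphi=E_0\nabla\varphi$ for all $k$. So $\varphi$ is affine, a contradiction.

Martingale increments are orthogonal, so
$$\sum_{t\ge0}\sum_{j}\|(E_{(t+1)T}-E_{tT})\nabla\varphi_j\|_{L^2}^2\le10L^2 .$$
For some $t\le10L^2T/\theta$ the inner sum is at most $\theta/T$. Put $k=tT$.

Let $B$ consist of the level-$k$ squares on which the mean of $\sum_j\|(E_{k+T}-E_k)\nabla\varphi_j\|_2^2$ exceeds $1/T$. Its area is at most $\theta$ by Markov's inequality. On each other square, rescale and apply the claim. ∎

*Proof of Theorem 4.3.* The words $c_j=2z_j+z_{j+1}$ with $z\in\{0,1\}^5$ form a code with $q=4$ and $|C|=32$. Lemma 6.1 gives $|C|\le q^{5/2}$ for every code. Hence $\beta=5/2$.

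Lemmas 5.3 and 5.4 imply $\mu\ge\beta$, so $\mu\ge3$. The rows $e_1+e_2,\ e_1+e_2,\ e_3+e_4,\ e_3+e_4,\ e_5$ form a fitting matrix of rank 3. The upper bound on $\kappa_L$ is Lemma 5.5 with $\gamma=160/(L-1)$.

For the strict lower bound we show $w(\varepsilon)=o(\varepsilon^{5/2})$. This suffices, because $w(\varepsilon)\gtrsim\varepsilon^{\kappa_L}$ by Lemma 5.6. In the rest of the proof, constants depend only on $L$.

Fix $\theta=2^{-l}\le1/8$ and let $k_0$ be given by Lemma 6.2. Let $\varepsilon\le\theta2^{-k_0}$ and $h\in\mathcal H$, and write $W=W(h,\varepsilon)$. By (4),
$$|x_j-\varphi_j(x_{j-1},x_{j+1})|\le\varepsilon\quad\text{on }W,\text{ for all }j.$$
Take $k$ and $B$ from Lemma 6.2 for these $\varphi_j$, and put $\rho=2^{-k}$. We split $W$ into two parts.

*Points projecting into $B$.* Let $W_j=\{x\in W:(x_{j-1},x_{j+1})\in B\}$, and form the codes $C_u$ for $W_j$ as in Lemma 5.4. Then $E_u|\pi_jC_u|\le q^2\theta$. By (2), Lemma 6.1 and Jensen's inequality,
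$$\operatorname{vol}W_j\le q^{-5}\,q^{3/2}\sqrt{q^2\theta}\le\sqrt\theta\,(6\varepsilon)^{5/2}.$$

*The remaining points.* They lie in level-$k$ cubes none of whose five projections is a square of $B$. By (3) and Lemma 5.4, at most $\nu(k)\lesssim\rho^{-5/2}$ level-$k$ cubes meet $W$.

In one such cube, replace each $\varphi_j$ by its affine approximation. The points of $W$ in the cube then satisfy
$$\|Ax-a\|_\infty\le\varepsilon+\theta\rho\le2\theta\rho$$
for some $A\in\mathcal A_L$ and $a\in\mathbb R^5$. Since $\mu=3$ and $\mathcal A_L$ is compact, the third singular value of $A$ is bounded below by a positive constant. So these points lie in a rotated box with three sides $\lesssim\theta\rho$ and two sides $\lesssim\rho$. Such a box meets $\lesssim\theta^{-2}$ cubes of level $k+l$.

By zooming and Lemma 5.4, the volume of $W$ inside each of these smaller cubes is at most
$$(\theta\rho)^5\,w\big(\varepsilon/(\theta\rho)\big)\le(\theta\rho)^{5/2}(6\varepsilon)^{5/2}.$$
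The remaining points therefore have total volume
$$\lesssim\rho^{-5/2}\cdot\theta^{-2}\cdot(\theta\rho)^{5/2}\varepsilon^{5/2}=\sqrt\theta\,\varepsilon^{5/2}.$$

Both estimates are uniform in $h$. Hence $\limsup_{\varepsilon\to0}w(\varepsilon)/\varepsilon^{5/2}\lesssim\sqrt\theta$, and $\theta$ can be taken arbitrarily small. ∎

### 6.2 The Range of Exponents

*Proof of Corollary 4.4.* (a) The matrix all of whose rows equal the indicator of $\bigcup_jD_j$ fits the pattern and has rank 1. The proof of Lemma 5.3 with $\Lambda=1$ gives the lower bound for $\mathrm{Aff}_L$ when $L\ge3$. The upper bound for $\mathrm{Lip}_L$ follows from $\beta\ge1$. The three classes are nested.

(b) There are $j,k$ and $i\in D_k\setminus P_j$. Choose $i'\in D_j$. Suppose two codewords agree outside $\{i,i'\}$. They agree at $i'$ by the condition for target $j$, and then at $i$ by the condition for target $k$. So $|C|\le q^{n-2}$ and $\beta\ge2$, which gives the upper bound.

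For the lower bound, take any $h\in\mathcal H$ vanishing at the center of the cube. It shows $w(\varepsilon)\gtrsim\varepsilon^n$, so $N(p)\gtrsim p^{-1-2/n}$.

(c) Index the sources and the targets by the $s$-subsets of $\{1,\dots,d\}$, where $d\ge2s$. Put $D_a=\{a\}$, and let $S_a$ consist of the other subsets that meet $a$.

Haviv [13, Cor. 3.3] proves that a real matrix indexed by these subsets, with non-zero diagonal and zeros at all disjoint pairs, has rank at least $\sqrt{(d-2s+2)/2}$. This is therefore a lower bound on $\mu$.

To bound $\beta$ we use the standard fractional clique-cover code [12]. Take $q=2^s$, and read the symbol at $a$ as bits $(z_{a,t})_{t\in a}$. Impose the $d$ conditions $\sum_{a\ni t}z_{a,t}\equiv0\pmod 2$. Each symbol is then determined by the symbols in $S_a$. This code has size $q^n2^{-d}$, so $\beta\le d/s$.

With $d=2s+\lceil\sqrt s\,\rceil$ and $s\to\infty$, we get $\mu\to\infty$ and $\beta\le2+o(1)$. Choose $s$ large, then $L$ large, and apply Theorem 4.1. ∎

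## 7 Conclusion

The descriptive explanation of vanishing links has a sharp quantitative range. With $N$ pooled samples, a context rarer than about $N^{-\kappa/(\kappa+2)}$ can make unchanged mechanisms indistinguishable from the physical removal of all disputed links. A more frequent context cannot. Here $\kappa=\mu$ for smooth mechanisms with a large enough slope bound, and $\kappa=\kappa_L$ for Lipschitz mechanisms. The threshold is a joint property of the disputed links, and can lie far below the threshold $N^{-1/3}$ for each link alone.

**Future-Work:** We do not know the exact value of $\kappa_L$ for the pentagon at large $L$, or whether the rate $O(1/L)$ is sharp. The exponent of $\bar N(p)$ outside the cases of Theorem 4.1(c) is also open.

**Limitations:** We test the joint presence of a set of links against their joint absence. The upper bounds assume increasing mechanisms, additive Gaussian noise, a bounded pooled density, and targets that influence neither each other nor the context. Outside Theorem 4.1(c) they also assume a known design. The lower bounds carry over to every larger model class. All results are asymptotic in $p$ for a fixed pattern, and we have not optimized constants.
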